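\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb N}
\newcommand{\CF}{\mathcal F}
\newcommand{\CL}{\mathcal L}
\newcommand{\CN}{\mathcal N}
\newcommand{\CU}{\mathcal U}
\newcommand{\CW}{\mathcal W}
\newcommand{\CC}{\mathcal C}
\newcommand{\CI}{\mathcal I}
\newcommand{\CY}{\mathcal Y}
\newcommand{\dom}{\trianglelefteq}

\begin{document}

\title{Minimax Goodness-of-Fit Testing over Unknown Ellipsoids\\ with Ordered Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A function of finitely or infinitely many variables is observed with Gaussian noise at $n$ uniform random points. We test whether it equals a given function, against alternatives that are separated in $L_2$ and lie in an \emph{unknown} ellipsoid with respect to the tensor product Fourier basis. No parametric or product form is assumed. We require only that the coefficients of the ellipsoid increase with each frequency, and that they do not increase when a frequency is moved to an earlier, unused variable.

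One test adapts to all such ellipsoids. If a test that knows the ellipsoid succeeds at radius $r$ with $n_0$ observations, and $n_0r^4$ is below an absolute constant, then our test succeeds at radius $3r$ with $n_0^{1+o(1)}$ observations, uniformly in the ellipsoid and the dimension. Over all such ellipsoids whose $m$-th semi-axis is at most $Rm^{-s}$, $s>1/4$, the detection threshold is $n^{-2s/(4s+1)}\exp\{(\log n)^{2/3+o(1)}\}$. The exponent $2/3$ becomes $1/2$ if every exchange that gives the larger frequency to the earlier variable is also assumed not to increase the coefficients. If only moves to the adjacent variable are controlled, a power of $n$ is lost. The main step is the construction of one index set of size $N^{1+o(1)}$ that contains every ordered index set of size $N$.
\end{abstract}

\section{Introduction}

Suppose that the data are pairs $(t_i,x_i)$ with
\begin{equation}\label{model}
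x_i=f(t_i)+\xi_i,\qquad i=1,\ldots,n.
\end{equation}
The points $t_i$ are independent and uniform on $\Delta=[0,1]^\infty$. The errors $\xi_i$ are independent centered Gaussian variables with variance $\tau^2>0$, independent of the design. A function of $d<\infty$ variables is regarded as a function of the first $d$ coordinates. After subtracting the hypothesized function, the goodness-of-fit problem is to test
\begin{equation}\label{problem}
H_0:\ f=0\qquad\text{against}\qquad H_1:\ f\in\CF,\ \|f\|\ge r,
\end{equation}
where $\|\cdot\|$ is the norm of $L_2(\Delta)$.

Ingster and Sapatinas \cite{ISa} studied this problem for a known ellipsoid $\CF$. They found separation rates and sharp asymptotics in a framework that covers Sobolev, tensor product Sobolev, ANOVA, analytic and Sloan--Wo\'zniakowski norms. Their results show that the number of variables matters only through the semi-axes. Under their conditions, if the $m$-th largest semi-axis is of order $m^{-s}$ with $s>1/4$, the rate is $n^{-2s/(4s+1)}$, even for infinitely many variables. Related results are in \cite{IS03,IS07,ISt} for white noise and in \cite{CD} for regression.

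To run such a test one must know which basis functions carry the large semi-axes. This is a great deal of information. It specifies how smooth $f$ is in each variable, how quickly the variables lose importance, and how every interaction is penalized. Adaptation is raised as an open problem in \cite[Section 7.3]{ISa}. The classical theory treats finitely many unknown parameters, for which the price is at most a power of $\log\log n$; see Spokoiny \cite{Sp}, \cite[Chapter 7]{IS03} and \cite{BHL,JN}. Unknown sparse additive structure is treated in \cite{GI}. Bounds for general sets of alternatives, which are sharp under regularity conditions, are given in \cite{APV}.

We ask whether the curse of dimensionality can be lifted without any model for the ellipsoid, when one knows only the order of importance of the variables. The answer depends on what the order means. Consider three versions of the statement that oscillation is no more expensive in an earlier variable:
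\begin{enumerate}
\item the larger of two frequencies may be exchanged into the earlier variable;
\item a frequency may be moved to any earlier variable that is not in use;
\item a frequency may be moved to the preceding variable if that variable is not in use.
\end{enumerate}
Take the union of all monotone ellipsoids that satisfy one of these conditions and have semi-axes at most $Rm^{-s}$, $s>1/4$. Theorem \ref{T1} shows that the detection threshold exceeds $n^{-2s/(4s+1)}$ by the factor
\[
\exp\{(\log n)^{1/2+o(1)}\},\qquad \exp\{(\log n)^{2/3+o(1)}\},\qquad\text{at least a power of } n,
\]
respectively. In the first two cases the exponent of the rate is therefore preserved, although the loss exceeds every power of $\log n$. For these two cases, Theorem \ref{T2} gives a nonasymptotic bound for each individual ellipsoid, with no assumption on the decay of the semi-axes and with constants that do not depend on the dimension. The test uses neither $\tau$ nor the design distribution. It also does not need the bound in $L_p$, $p>4$, that is assumed in \cite{ISa}.

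The test is a multiple Fisher test of the kind introduced by Baraud, Huet and Laurent \cite{BHL}. What is new is the choice of subspaces and the bound on their dimension in Theorem \ref{T3}. Approximation theory uses the fact that, in fixed dimension, all downward closed index sets of size $N$ lie in one hyperbolic cross. In infinite dimension it uses anchored sets, whose union has size superpolynomial in $N$; see \cite{CMN,ABW}. We show that, under the first or second ordering condition, the union has size only $N^{1+o(1)}$.

Section 2 gives the assumptions, and Sections 3 and 4 state the results. Examples and remarks follow in Sections 5 and 6. The proofs are in two appendices.

\section{Preliminaries and assumptions}

\subsection{Minimax goodness-of-fit testing}

Let $P_{n,f}$ and $E_{n,f}$ be the law and expectation in \eqref{model}. For a test $\psi$ and a set $\CF\subset L_2(\Delta)$, put
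\[
\beta_n(\CF,r,\psi)=\sup_{f\in\CF,\ \|f\|\ge r}E_{n,f}(1-\psi),\qquad
\gamma_n(\CF,r)=\inf_\psi\{E_{n,0}\psi+\beta_n(\CF,r,\psi)\}.
\]
The supremum over an empty set is zero. Unless stated otherwise, $\tau=1$ and the design is uniform.

Let $\N=\{1,2,\ldots\}$, and let $\CL$ be the set of integer sequences $l=(l_1,l_2,\ldots)$ with finite support. The tensor product Fourier basis is $\phi_l(t)=\prod_j\phi_{l_j}(t^j)$, where $\phi_0=1$, $\phi_k(u)=\sqrt2\cos2\pi ku$ and $\phi_{-k}(u)=\sqrt2\sin2\pi ku$ for $k\in\N$. A set $S\subset\CL$ is \emph{sign-symmetric} if it is invariant under changes of sign of the coordinates. Since $\phi_k^2+\phi_{-k}^2=2$, every finite sign-symmetric set satisfies
\begin{equation}\label{flat}
\sum_{l\in S}\phi_l^2(t)=|S|,\qquad t\in\Delta
\end{equation}
(see \cite[Lemma 5.1]{ISa}). We write $f_S$ for the projection of $f$ onto the span of $\{\phi_l:l\in S\}$.

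\subsection{Assumptions}

Coefficients $c_l\in(0,\infty]$ define
\[
\CF=\Big\{\sum_l\theta_l\phi_l:\ \sum_lc_l^2\theta_l^2\le1\Big\},\qquad
\CN(C)=\{l:c_l\le C\},\qquad N(C)=|\CN(C)|.
\]
The value $c_l=\infty$ forces $\theta_l=0$. Our first assumption is monotonicity, which includes sign symmetry.

\medskip\noindent
{\bf (M)} If $|l'_j|\le|l_j|$ for all $j$, then $c_{l'}\le c_l$.

\medskip\noindent
For $i<j$, let $l^{ij}$ be the index obtained from $l$ by exchanging $l_i$ and $l_j$. The three ordering assumptions are as follows.

\medskip\noindent
{\bf (O1)} $c_{l^{ij}}\le c_l$ whenever $i<j$ and $|l_i|\le|l_j|$.

\smallskip\noindent
{\bf (O2)} $c_{l^{ij}}\le c_l$ whenever $i<j$ and $l_i=0$.

\smallskip\noindent
{\bf (O3)} $c_{l^{ij}}\le c_l$ whenever $j=i+1$ and $l_i=0$.

\medskip\noindent
Each implies the next. Condition (O1) is monotonicity under transpositions in the sense of \cite{HPS}. An ellipsoid is \emph{of type} $q\in\{1,2,3\}$ if it satisfies (M) and (O$q$).

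For $s,R>0$, let $\CF_q(s,R)$ be the union of all ellipsoids of type $q$ such that
\begin{equation}\label{growth}
N(C)\le(RC)^{1/s}\qquad\text{for all }C>0.
\end{equation}
Condition \eqref{growth} says that the $m$-th largest semi-axis $1/c_l$ is at most $Rm^{-s}$.

\section{Rate optimality}

\subsection{The test}

A \emph{move of type} $q$ replaces $l$ by an index $l'$ as in (M), or by an index $l^{ij}$ as in (O$q$). Write $l'\preceq_ql$ if $l'$ can be reached from $l$ by finitely many such moves. Define
\[
D_q(l)=|\{l':l'\preceq_ql\}|,\qquad \CU_q(N)=\{l\in\CL:D_q(l)\le N\}.
\]
The sets $\CU_q(N)$ are sign-symmetric and do not refer to any ellipsoid. If an ellipsoid is of type $q$ and $l\in\CN(C)$, then $\CN(C)$ contains every $l'\preceq_ql$. Hence
\begin{equation}\label{contain}
\CN(C)\subset\CU_q(N(C)).
\end{equation}

For a nonempty sign-symmetric set $S$ with $|S|\le n/2$, let $\Pi_S$ be the orthogonal projection of $\mathbb R^n$ onto the span of the vectors $(\phi_l(t_i))_{i\le n}$, $l\in S$. Let $\nu$ be its rank, let $X=(x_1,\ldots,x_n)$, and put
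\[
T_S=\frac{|\Pi_SX|^2/\nu}{|X-\Pi_SX|^2/(n-\nu)}.
\]
Under $H_0$, and given the design, $T_S$ has the Fisher distribution with $(\nu,n-\nu)$ degrees of freedom.

Fix $\alpha\in(0,1)$. The test $\psi_{n,\alpha}$ examines the sets $S=\CU_q(2^m)$ with $q\in\{1,2\}$, $m\ge0$ and $|S|\le n/2$. It rejects if one of the statistics $T_S$ exceeds its upper quantile of level $\alpha/\{2(m+1)(m+2)\}$. These levels sum to at most $\alpha$, so $E_{n,0}\psi_{n,\alpha}\le\alpha$ for every design and every $\tau$.

\subsection{Separation rates}

Put $\vartheta_1=1/2$, $\vartheta_2=2/3$ and $\vartheta_3=1$. With $L_N=\log(N+20)$, let
\[
\ell_1(N)=L_N^{1/2}(\log L_N)^{5/2},\qquad
\ell_2(N)=L_N^{2/3}\log L_N,\qquad
\Lambda_q(N)=e^{K_0\ell_q(N)},
\]
where $K_0$ is a sufficiently large absolute constant. Thus $\Lambda_q(N)=\exp\{(\log N)^{\vartheta_q+o(1)}\}=N^{o(1)}$ for $q=1,2$.

\begin{theorem}\label{T1}
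Let $s>1/4$ and $R>0$.

(1) [Lower bounds] There is $c_*=c_*(s)>0$ such that, for $q=1,2,3$,
\[
\gamma_n(\CF_q(s,R),r_n)\to1\qquad\text{if}\qquad
r_n\le n^{-2s/(4s+1)}\exp\{c_*(\log n)^{\vartheta_q}\}.
\]

(2) [Upper bounds] Let $q\in\{1,2\}$ and $r_n\ge n^{-2s/(4s+1)}\Lambda_q(n)$. For every $\alpha\in(0,1)$ and all large $n$,
\[
\beta_n(\CF_q(s,R),r_n,\psi_{n,\alpha})\le\alpha .
\]
Consequently $\gamma_n(\CF_q(s,R),r_n)\to0$.
\end{theorem}

\begin{remark}
If the ellipsoid is known, a radius of order $n^{-2s/(4s+1)}$ suffices, uniformly over the ellipsoids in the union. This is Lemma \ref{power} below with $S=\CN(n^{2s/(4s+1)})$. The extra factor in part (1) is therefore caused entirely by not knowing the ellipsoid. It is present even when $s$, $R$ and $\tau$ are known.
\end{remark}

\subsection{Comparison with a test that knows the ellipsoid}

\begin{theorem}\label{T2}
Let $\CF$ be any ellipsoid of type $q\in\{1,2\}$, and let $\alpha\in(0,1)$.

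(1) Let $\tau>0$ be arbitrary, and let the design points be i.i.d.\ with a density between $1/\kappa$ and $\kappa$ with respect to the uniform law. There is $K=K(\alpha,\kappa)$ such that the following holds. If $N=N(C)\ge1$ and $n\ge KN\Lambda_q(N)$, then $\beta_n(\CF,r,\psi_{n,\alpha})\le\alpha$ for
\[
r\ge\max\Big\{\frac{3\kappa}{C},\ K\tau\frac{(N\Lambda_q(N))^{1/4}}{\sqrt n}\Big\}.
\]

(2) Let $\tau=1$ and let the design be uniform. There are an absolute constant $c_*>0$ and a constant $K=K(\alpha)$ such that the following holds. If $n_0r^4\le c_*$ and $\gamma_{n_0}(\CF,r)\le1/2$, then
\[
\beta_n(\CF,3r,\psi_{n,\alpha})\le\alpha\qquad\text{for all }n\ge Kn_0\Lambda_q(n_0).
\]
\end{theorem}

The constants do not depend on $\CF$, so the ellipsoid and its dimension may change with the sample size. At the detection threshold, the restriction $n_0r^4\le c_*$ says that the effective dimension is at most a small multiple of the sample size. It corresponds to assumption (B1) of \cite{ISa}.

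\section{Universal index sets in the tensor product basis}

The upper bounds rest on the following count.

\begin{theorem}\label{T3}
There are absolute constants $c_*,K_*>0$ with the following properties.

(1) [Lower bounds] For $q=1,2,3$ and all large $N$, $\ |\CU_q(N)|\ge N\exp\{c_*(\log N)^{\vartheta_q}\}$.

(2) [Upper bounds] For $q=1,2$ and all $N\ge1$, $\ |\CU_q(N)|\le N\exp\{K_*\ell_q(N)\}$.
\end{theorem}

This theorem involves no statistical model. It shows that one sequence of subspaces is nearly optimal for all ellipsoids of a given type. Let $d_N(\CF)$ be the Kolmogorov $N$-width of $\CF$ in $L_2(\Delta)$.

\begin{corollary}
For $q\in\{1,2\}$, the set $S=\CU_q(N)$ has $N^{1+o(1)}$ elements, and $\sup_{f\in\CF}\|f-f_S\|\le d_N(\CF)$ for every compact ellipsoid $\CF$ of type $q$.
\end{corollary}

\begin{proof}
The width $d_N(\CF)$ is the $(N+1)$-st largest semi-axis. If $l\notin S$, at least $N+1$ indices $l'$ satisfy $c_{l'}\le c_l$. Hence $1/c_l\le d_N(\CF)$.
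\end{proof}

The idea behind Theorem \ref{T3}(2) is to divide the indices into a small number of classes by a short summary. We then delete a few entries at random and slide the others to the left. This operation loses little information, and it sends a typical member of a class below \emph{every} member of that class. A class that meets $\CU_q(N)$ therefore cannot have many more than $N$ elements.

\section{Examples}

\subsection{Symmetric norms in $d$ variables}

Suppose that $c_l$ satisfies (M), is symmetric in the first $d$ coordinates, and is infinite if $l_j\ne0$ for some $j>d$. Then the ellipsoid is of type 1. The Sobolev, tensor product Sobolev, ANOVA and analytic ellipsoids of \cite[Section 6]{ISa} are of this form, after the constant function and the lower order ANOVA terms are added where they were omitted.

For fixed $d$, Theorem \ref{T2}(1) and the counting functions listed in \cite{ISa} give the following radii for the single test $\psi_{n,\alpha}$:
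\[
n^{-2\sigma/(4\sigma+d)+o(1)},\qquad n^{-2\sigma/(4\sigma+1)+o(1)},\qquad n^{-1/2}(\log n)^{d/4+o(1)}.
\]
These correspond to Sobolev smoothness $\sigma>d/4$, tensor product or ANOVA smoothness $\sigma>1/4$, and analytic functions, respectively.

\subsection{Sloan--Wo\'zniakowski norms}

The coefficients $c_l=\prod_{j:l_j\ne0}j^{a}|2\pi l_j|^\sigma$, with $a,\sigma>0$, are of type 1; see \cite{SW,IS07} for these spaces. Put $\sigma^*=\min(a,\sigma)$. For $0<s<\sigma^*$,
\[
\sum_lc_l^{-1/s}=\prod_j\Big(1+2j^{-a/s}\sum_{k\ge1}(2\pi k)^{-\sigma/s}\Big)<\infty,
\]
so \eqref{growth} holds for some $R$. The test therefore attains the radius $n^{-2\sigma^*/(4\sigma^*+1)+o(1)}$ whenever $\sigma^*>1/4$. The assumptions of the upper bound in \cite{ISa} were verified there only for $\sigma^*>1/2$.

\subsection{Norms with infinitely many unknown parameters}

The anisotropic coefficients $c_l^2=1+\sum_j|2\pi l_j|^{2\sigma_j}$, with $0<\sigma_1\le\sigma_2\le\cdots$, are of type 1. Any product $c_l=\prod_jb_j(|l_j|)$, with $b_j(0)=1$ and $b_j(k)$ nondecreasing in both $j$ and $k$, is of type 2. Each type is preserved under sums, products, maxima, minima and increasing transformations of the coefficients. These operations produce ellipsoids that have no product structure.

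\section{Some general remarks}

\subsection{Neither assumption can be dropped}

Let $e_j\in\CL$ be the $j$-th unit vector. If only (M) is imposed, we may take $c_l=1/r$ on $\{0,\pm e_j\}$ and $c_l=\infty$ elsewhere, for any $j$. If only (O1) is imposed, we may do the same with $\{\pm je_1\}$. For small $r$ these ellipsoids satisfy \eqref{growth}. Apply Lemma \ref{mixture} below with $j$ uniform on $\{1,\ldots,J\}$ and $S=\{\pm e_j\}$ or $S=\{\pm je_1\}$, and let $J\to\infty$. In both cases the minimax error over the union tends to one if $r=o(n^{-1/4})$, however large $s$ is.

\subsection{Unknown order of the variables}

Suppose that $\CF$ becomes of type $q\in\{1,2\}$ after an unknown permutation of the first $d\ge2$ variables. Run the test for all $d!$ permutations, at level $\alpha/d!$ each. This adds $\log d!$ to the parameter $z$ in Lemma \ref{power}. The proof of Theorem \ref{T2}(2) then applies with $n\ge K(d\log d)\,n_0\Lambda_q(n_0)$. For $d=n_0^{o(1)}$, it is thus enough that a suitable order exists.

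\subsection{What remains open}

For $q=1,2$, the logarithms of the upper and lower adaptation factors in Theorem \ref{T1} differ by a power of $\log\log n$. We do not determine their exact order, and we obtain no sharp constants. The lower bounds concern the whole union $\CF_q(s,R)$. Over a prescribed parametric family, a test designed for that family can do better than $\psi_{n,\alpha}$. The two tests can be combined by splitting the level.

\section{Appendix 1: proof of lower bounds}

\subsection{Priors and likelihood ratio}

We use the second moment method with random supports and random signs, as in \cite{IS03,B}. A truncation deals with the random design.

\begin{lemma}\label{mixture}
Let $S$ be a random finite nonempty sign-symmetric set, and let $S'$ be an independent copy. Suppose that $\CF$ contains $r|S|^{-1/2}\sum_{l\in S}\varepsilon_l\phi_l$ for every value of $S$ and all signs $\varepsilon_l$. Put
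\[
\delta=(nr^4)^{1/2},\qquad \chi=E\exp\Big(\frac{n^2r^4|S\cap S'|}{2|S||S'|}\Big).
\]
If $\delta<1/3$, then
\[
\gamma_n(\CF,r)\ge1-\delta-\tfrac12\big\{e^{3\delta}(1-3\delta)^{-2}\chi-1\big\}^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $f$ be the function in the statement, with independent uniform signs. Then $\|f\|=r$, and \eqref{flat} gives $Ef^4(t)\le3r^4$ for every $t$. The event $G=\{n\|f\|_4^4\le\delta\}$ therefore has probability at least $1-3\delta$. Our prior is the law of $f$ given $G$.

Put $\tilde f=f\mathbf 1\{|f|\le1\}$. On $G$, the probability that some design point has $|f(t_i)|>1$ is at most $\delta$. So $P_{n,f}$ and $P_{n,\tilde f}$ are within $\delta$ in total variation.

For two functions $f,f'$ satisfying $G$, we have $|ff'-\tilde f\tilde f'|\le|f|^3|f'|+|f||f'|^3$. Using $e^y\le1+y+y^2$ for $|y|\le1$ and H\"older's inequality, we obtain
\[
E_{n,0}\Big(\frac{dP_{n,\tilde f}}{dP_{n,0}}\,\frac{dP_{n,\tilde f'}}{dP_{n,0}}\Big)
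=\Big(\int_\Delta e^{\tilde f\tilde f'}\Big)^n\le\exp\{n\langle f,f'\rangle+3\delta\}.
\]
For independent unconditioned $f$ and $f'$, the inequality $\cosh y\le e^{y^2/2}$ gives $Ee^{n\langle f,f'\rangle}\le\chi$. The likelihood ratio of the mixture of the laws $P_{n,\tilde f}$ thus has second moment at most $e^{3\delta}(1-3\delta)^{-2}\chi$. The Cauchy--Schwarz inequality bounds the total variation distance of this mixture from $P_{n,0}$, and the claim follows.
\end{proof}

\subsection{Disjoint cells with small closures}

The \emph{$q$-closure} of a set consists of all indices that can be reached from it by moves of type $q$.

\begin{lemma}\label{cells}
There is an absolute constant $c_*>0$ with the following property. Let $q\in\{1,2,3\}$ and let $N=2^\nu$ with $\nu$ a large integer. There exist an integer $p\ge c_*\nu^{\vartheta_q}$ and $128^p$ disjoint sign-symmetric sets, called cells, such that each cell has between $V$ and $2V$ elements, where $V=2^{-5p-3}N$, and has a $q$-closure of size at most $8^{-p}N$.
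\end{lemma}

\begin{proof}
Let $\epsilon>0$ be a small absolute constant. Once $p$ is chosen, put $M=\nu-6p-3$. Then $V=2^{M+p}$ and $8^{-p}N=2^{M+3p+3}$.

\emph{Types 1 and 2.} Let $h=\lfloor\epsilon\nu^{1/(q+1)}\rfloor$. Consider the pairs of integers $(a,b)$ with $h\le a<2h$, where $b=0$ if $q=1$, and $0\le b<h$ if $q=2$. There are $p=h^q$ such pairs.

For each pair choose an integer $m\in(128a,128(a+1)]$ and form the rectangle $[2^m,2^{m+1})\times[2^b,2^{b+1})$. Add one more rectangle, with $b=0$ and with $m$ chosen so that $\sum(m+b)=M$ over all $p+1$ rectangles. The first $p$ terms of this sum total at most $257h^{q+1}\le\nu/4$. Hence the last $m$ is at least $\nu/2>256h$, and the rectangles are disjoint.

The corresponding cell consists of the indices with exactly $p+1$ nonzero entries and with one point $(j,|l_j|)$ in each rectangle. The $128^p$ choices give different families of rectangles, and so give disjoint cells. There are $2^{M+p+1}$ ways to choose the points and their signs. The proportion of these in which two points have the same $j$ is at most $(p+1)^22^{-128h}\le1/2$. This proves the bounds on the size.

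Under moves of type 2, an entry can only disappear, decrease in modulus, change sign, or move to the left. An entry in the rectangle with parameters $(m,b)$ has at most $2^{m+b+3}$ possible outcomes. The closure therefore has at most $2^{M+3p+3}$ elements. For $q=1$, all entries have modulus at most one, so moves of type 1 produce the same closure as moves of type 2.

\emph{Type 3.} Let $p=\lfloor\epsilon\nu\rfloor$. Choose $b_1,\ldots,b_p\in\{1,\ldots,128\}$ and put $b_{p+1}=M-\sum_{j\le p}b_j\ge1$. The cell consists of the indices supported on $\{1,\ldots,p+1\}$ with $2^{b_j}\le|l_j|<2^{b_j+1}$ for all $j\le p+1$. These cells are disjoint and have $2V$ elements each.

Moves of type 3 preserve the order of the surviving entries. An element of the closure is thus determined by the final value of each original entry and by the final support. There are at most $2^{p+1}\prod_j2^{b_j+2}=2^{M+3p+3}$ possibilities.
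\end{proof}

\subsection{Lower bounds for Theorems \ref{T1} and \ref{T3}}

All the cells lie in $\CU_q(N)$, so $|\CU_q(N)|\ge128^pV=2^{2p-3}N$. Rounding a general $N$ down to a power of two proves Theorem \ref{T3}(1).

For Theorem \ref{T1}(1), it suffices to take $r=n^{-2s/(4s+1)}\exp\{c_*(\log n)^{\vartheta_q}\}$. Let $N$ be the largest power of two not exceeding $(R/r)^{1/s}$. If $c_*$ is small enough, then $nr^4\to0$ and $\log N\asymp\log n$. Moreover, with $p$ from Lemma \ref{cells} and for large $n$,
\begin{equation}\label{calib}
\frac{n^2r^4}{N}\le2R^{-1/s}\exp\{c_*(4+1/s)(\log n)^{\vartheta_q}\}\le2^{p-3}.
\end{equation}

Divide the cells into $k=8^p$ groups of $16^p$ cells. Choose one cell uniformly and independently from each group, and let $S$ be the union of the chosen cells. Its $q$-closure has at most $N$ elements. Put $c_l=1/r$ on this closure and $c_l=\infty$ elsewhere. This ellipsoid is of type $q$, satisfies \eqref{growth}, and contains every function of norm $r$ with spectrum in $S$. So Lemma \ref{mixture} applies to $\CF_q(s,R)$.

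Let $Y$ be the number of cells shared by $S$ and $S'$. It is binomial with parameters $8^p$ and $16^{-p}$. We have $|S|,|S'|\ge kV$ and $|S\cap S'|\le2VY$. Since $k^2V=2^{p-3}N$, \eqref{calib} gives
\[
\chi\le Ee^Y\le\exp\{(e-1)2^{-p}\}\to1.
\]
Lemma \ref{mixture} now shows that $\gamma_n(\CF_q(s,R),r)\to1$. \qed

\section{Appendix 2: proof of upper bounds}

In Sections 8.1--8.3, $K$ denotes absolute constants that may change from line to line.

\subsection{Indices and words}

For a sequence $w=(w_1,\ldots,w_p)$ of nonnegative integers, put
\[
Q_{jk}(w)=|\{i:\ j\le i\le p,\ w_i\ge k\}|.
\]
For two sequences of the same length, write $w'\dom w$ if $Q_{jk}(w')\le Q_{jk}(w)$ for all $j\ge1$ and $k\ge0$. Part (1) of the next lemma is a version of the classical rank criterion for the Bruhat order \cite[Chapter 2]{BB}.

\begin{lemma}\label{criteria}
(1) If $(|l'_j|)_j\dom(|l_j|)_j$ on an initial segment containing both supports, then $l'\preceq_1l$.

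(2) Suppose that there is an injection $\iota$ from the support of $l'$ to the support of $l$ with $j\le\iota(j)$ and $|l'_j|\le|l_{\iota(j)}|$. Then $l'\preceq_2l$.
\end{lemma}

\begin{proof}
(1) Let $w'\dom w$ be the sequences of moduli, of length $p$. Then $w'_p\le w_p$. If equality holds, remove the last entry of both and use induction on $p$.

Otherwise, let $i<p$ be the largest position with $w'_p\le w_i<w_p$, and exchange $w_i$ and $w_p$. If there is no such position, put $i=0$ and lower $w_p$ to $w'_p$. In both cases $Q_{jk}(w)$ can change only when $i<j\le p$ and $w'_p<k\le w_p$, and it decreases by at most one. For such $j$, no entry $w_j,\ldots,w_p$ lies in $[w'_p,w_p)$. Hence, before the move,
\[
Q_{jk}(w)=Q_{j,w'_p}(w)\ge Q_{j,w'_p}(w')\ge Q_{jk}(w')+1.
\]
The move therefore preserves $w'\dom w$ and strictly decreases $w_p$. Repeat until $w_p=w'_p$.

(2) Delete the unmatched entries of $l$ and give the others their target values. Then move them to their target positions, treating the entries from left to right. Whenever an entry has to move, its target is empty, because all earlier entries are already at their own distinct targets.
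\end{proof}

Call an element of $\N^p$ a \emph{word}, and put $B(w)=|\{w'\in\N^p:w'\dom w\}|$. Clearly $B(w)\ge\prod_iw_i$.

A nonzero index $l$ with support $j_1<\cdots<j_p$ is determined by its $p$ signs and by two words:
\[
w=(|l_{j_1}|,\ldots,|l_{j_p}|),\qquad u=(j_p-j_{p-1},\ldots,j_2-j_1,j_1).
\]
The positions $j_i$ are the suffix sums of $u$. Summing $Q_{jk}$ over $k\ge1$ shows that
\begin{equation}\label{positions}
u'\dom u\quad\Longrightarrow\quad j'_i\le j_i\ \text{ for all } i.
\end{equation}
If also $w'\dom w$, then for all $j,k\ge1$,
\[
|\{i:j'_i\ge j,\ w'_i\ge k\}|\le|\{i:j_i\ge j,\ w'_i\ge k\}|\le|\{i:j_i\ge j,\ w_i\ge k\}|.
\]
Lemma \ref{criteria} and the moves in (M) now give
\begin{equation}\label{factor}
D_1(l)\ge2^pB(w)B(u),\qquad D_1(l)\ge D_2(l)\ge\max\Big\{2^p\prod_iw_i,\ B(u)\Big\}.
\end{equation}

Fix $N\ge1$ and let $L=\max(L_0,\lceil\log_2N\rceil)$, where $L_0$ is a large absolute integer. By \eqref{factor}, if $l\in\CU_q(N)$ with $q\in\{1,2\}$, then $p\le L$ and both $w$ and $u$ belong to
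\[
\CW_p=\Big\{w\in\N^p:\ \sum_i\log w_i\le L\Big\}.
\]
We shall use the following bound twice. For any integer $m\ge0$ and any $Y\ge0$,
\begin{equation}\label{fibre}
\Big|\Big\{k\in\N^m:\sum_i(1+\log k_i)\le Y\Big\}\Big|\le e^{2Y}\Big(\sum_{k\ge1}(ek)^{-2}\Big)^m\le e^{2Y}.
\end{equation}

\subsection{Upper bounds for Theorem \ref{T3}: type 1}

\begin{lemma}\label{words}
For $1\le p\le L$ and $M>0$,
\[
|\{w\in\CW_p:B(w)\le M\}|\le M\exp\{KL^{1/2}(\log L)^{5/2}\}.
\]
\end{lemma}

\begin{proof}
Choose an integer $H$ such that $\eta=2^{-H}$ is within a factor of two of $L^{-1/2}(\log L)^{3/2}$. Let $K_1$ be a large absolute constant, and let $J$ be the least power of two with $\eta J\ge K_1\log L$. Define the \emph{level} of a letter $k\in\N$ by $\lambda(k)=\lfloor L\log k\rfloor$. The letters of words in $\CW_p$ have levels in $\{0,\ldots,L^2\}$.

\medskip
\emph{Step 1: signatures.} We keep approximate quantiles on dyadic intervals, a device also used for data streams \cite{AM}. Let $\CI$ be the family of integer intervals $I=((a-1)2^m,a2^m]$, with $a\ge2$ and $m\ge0$, that meet $[1,p]$. There are at most $2L$ of them. Put
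\[
\pi_I=\min(1,\eta a/64),\qquad b_I=\lceil K_1\pi_I^{-1}\log L\rceil,\qquad
n_I(v;w)=|\{i\in I\cap[1,p]:\lambda(w_i)\ge v\}|.
\]
The \emph{signature} of $w$ records the levels of its first $\min(J,p)$ letters. For each $I\in\CI$ with $\pi_I<1$, it also records the two functions
\[
v\mapsto\min\{n_I(v;w),b_I\},\qquad
v\mapsto\Big\lfloor\frac{\log(1+n_I(v;w))}{\log(1+\pi_I/2)}\Big\rfloor,\qquad v\in\N.
\]
These functions are nonincreasing, integer valued, and bounded by $K\pi_I^{-1}\log L$. Each is determined by that many thresholds in $\{0,\ldots,L^2\}$. Summing over $a$ and $m$ gives $\sum_{I:\pi_I<1}\pi_I^{-1}\le K\eta^{-1}\log^2L$. The number of signatures is therefore at most
\begin{equation}\label{signatures}
\exp(K\eta^{-1}\log^4L).
\end{equation}

Suppose that $w$ and $w'$ have the same signature and that $\pi_I<1$. Write $n=n_I(v;w)$ and $n'=n_I(v;w')$. Equality of the two recorded functions shows that
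\begin{equation}\label{close}
n'>n\quad\Longrightarrow\quad n'\ge b_I\ \text{ and }\ n'-n<\pi_I(1+n)/2\le\pi_In'/2.
\end{equation}

\emph{Step 2: deleting and sliding.} Give the positions $1,\ldots,p$ independent colours in $\{1,\ldots,H\}$. Colour $h$ has probability $\rho_h=2^{-h}$ for $h<H$, and $\rho_H=2^{1-H}$. Independently mark each position of colour $h$ as deleted with probability $\eta/\rho_h$. For every $h$, a position then has colour $h$ and is deleted with probability $\eta$.

Define a map $T:\N^p\to\N^p$ as follows. Within each colour, discard the letters at deleted positions. Slide the remaining letters, in order, to the leftmost positions of that colour, and fill the vacant positions with the letter 1. No letter moves to the right. Say that a letter at a position $i\ge j$ \emph{escapes at $j$} if it is discarded or moved to a position smaller than $j$.

For $J<j\le p$, the number of deleted positions of colour $h$ in $[1,j)$ is binomial with mean $\eta(j-1)$. The number of positions of colour $h$ in the window
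\[
[j,\ j+2^h\eta j/16)
\]
is binomial with mean at most $\eta j/8+1$. Let $G$ be the event that the first number is at least the second for all such $j$ and all $h$. Comparing both numbers with $\eta j/2$, Chernoff's bound and a union bound give $P(G)\ge0.9$ if $K_1$ is large. A surviving letter slides, within its colour, by the number of earlier deletions of that colour. Hence, on $G$, every letter of colour $h$ in the window escapes at $j$.

Let $I=((a-1)2^m,a2^m]\in\CI$. If $a<64$, call a position of $I$ \emph{favoured} when it is deleted. If $a\ge64$, call it favoured when its colour $h$ satisfies $2^{-h}\le\eta a/64$. A colour is at least $h$ with probability $2^{1-h}$. In both cases, therefore, the positions of $I\cap[1,p]$ are favoured independently with probability at least $\pi_I$. If $\pi_I=1$, all of them are favoured.

For $J<j\le p$, partition $[j,\infty)$ by repeatedly taking the longest dyadic interval that starts at the first uncovered position. The lengths are strictly increasing powers of two. Each piece $I=((a-1)2^m,a2^m]$ thus satisfies
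\[
a\ge2,\qquad I\subset[j,j+2|I|),\qquad j>(a-2)|I|.
\]
If $a\ge64$ and $2^{-h}\le\eta a/64$, then $2^h\eta j/16\ge2^h\eta a|I|/32\ge2|I|$. So $I$ lies in the window for colour $h$. It follows that, on $G$, all letters at favoured positions of each piece escape at $j$.

For $j\le J$, partition $[j,\infty)$ into $[j,J]$ and the intervals $(2^m,2^{m+1}]$ with $2^m\ge J$. These intervals have $a=2$. Their favoured positions are deleted, so the letters there again escape at $j$.

\medskip
\emph{Step 3: one map works for half of a class.} Let $\CC\subset\CW_p$ be the set of words with a given signature, and fix $w\in\CC$. For each $w'\in\CC$, the following three events hold together with probability at least $1/2$.

\begin{enumerate}
\item[(a)] The event $G$ occurs.
\item[(b)] Whenever $I\in\CI$, $v\in\N$ and $n_I(v;w')\ge b_I$, at least a fraction $\pi_I/2$ of the positions counted by $n_I(v;w')$ are favoured.
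\item[(c)] The sum of $1+\log w'_i$ over the deleted positions is at most $20H\eta L$.
\end{enumerate}
Indeed, Chernoff's bound shows that (b) fails with probability at most $2L^3L^{-K_1/8}$. The sum in (c) has mean at most $2H\eta L$, so Markov's inequality applies.

Hence one choice of colours and deletions satisfies (a)--(c) for at least half of the words $w'\in\CC$. Fix this choice, and let $\CY$ be the set of images $Tw'$ of those words. A word is determined by its image and its discarded letters. By (c) and \eqref{fibre},
\begin{equation}\label{images}
|\CY|\ge\tfrac12|\CC|e^{-40H\eta L}.
\end{equation}

By (b) and \eqref{close}, at most $n_I(v;w)$ of the positions counted by $n_I(v;w')$ are not favoured. Also, the first $J$ letters of $w$ and $w'$ have the same levels, and the inserted letters have level zero. Summing over the partitions of Step 2 gives
\begin{equation}\label{leveldom}
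|\{i\ge j:\lambda(y_i)\ge v\}|\le|\{i\ge j:\lambda(w_i)\ge v\}|,\qquad y\in\CY,\quad j,v\in\N.
\end{equation}

\emph{Step 4: from levels to letters.} Attach to each $y\in\N^p$ the unit cube $\prod_i(y_i-1,y_i]$. Shrink the union of the cubes of $\CY$ by the factor $e^{-1/L}$. The resulting set has volume $e^{-p/L}|\CY|\ge|\CY|/e$.

Let $z$ be a point of the shrunken cube of $y\in\CY$, and put $\bar z_i=\lceil z_i\rceil$. Fix $k\ge2$ and let $v=\lambda(k-1)+1$. If $\bar z_i\ge k$, then $y_i>(k-1)e^{1/L}$, so $\lambda(y_i)\ge v$. If $\lambda(w_i)\ge v$, then $w_i\ge k$. Hence \eqref{leveldom} implies $\bar z\dom w$.

The shrunken set is thus covered by $B(w)$ unit cubes, and $B(w)\ge|\CY|/e$. By \eqref{images}, a class containing a word with $B(w)\le M$ has at most $2eMe^{40H\eta L}$ elements. Multiply this by \eqref{signatures}. Both $H\eta L$ and $\eta^{-1}\log^4L$ are at most $KL^{1/2}(\log L)^{5/2}$, which proves the lemma.
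\end{proof}

Let $E_L$ be the exponential factor in Lemma \ref{words}. If $l\in\CU_1(N)$ and $2^a\le B(w)<2^{a+1}$, then \eqref{factor} gives $B(u)\le N2^{-p-a}$. Consequently,
\[
|\CU_1(N)|\le1+\sum_{p=1}^L2^p\sum_{a=0}^L(2^{a+1}E_L)(N2^{-p-a}E_L)\le1+2L(L+1)NE_L^2 .
\]
This proves Theorem \ref{T3}(2) for $q=1$. \qed

\subsection{Upper bounds for Theorem \ref{T3}: type 2}

Two nonzero entries can no longer be exchanged. We use a finer summary, and we create empty positions by deletion.

Fix $1\le p\le L$, and now put
\[
\eta=L^{-1/3}\log L,\qquad J=K_1\eta^{-1}\log L,\qquad \lambda(k)=\lfloor\eta^{-1}\log(1+\log k)\rfloor.
\]
Let $e(i)=\min(i,p+1-i)$. Partition $\{1,\ldots,p\}$ into intervals, called blocks, as follows. Positions with $e(i)\le J$ are singletons. Every other block $I$ satisfies $|I|\le\eta e(i)/4$ for all $i\in I$. Letting the lengths grow geometrically from both ends, we need at most $K\eta^{-1}\log L$ blocks. The number of levels that occur in $\CW_p$ obeys the same bound.

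The \emph{profile} of a word records the number of its letters of each level in each block. The number of profiles is at most
\begin{equation}\label{profiles}
\exp(K\eta^{-2}\log^3L)=\exp(KL^{2/3}\log L).
\end{equation}
Let $\CC\subset\CW_p$ be the set of words with a given profile. Let $l\in\CU_2(N)$ have words $w\in\CC$ and $u$. We claim that
\begin{equation}\label{claim}
D_2(l)\ge2^p\,|\CC|\,B(u)\,e^{-K\eta L}.
\end{equation}

\emph{Step 1: deleting and sliding.} Form a set $A$ by including each positive integer $i\le p/2$ independently with probability $\eta$. Put $A^*=\{p+1-i:i\in A\}$. Let $\varphi$ be the increasing bijection from $\{1,\ldots,p\}\setminus A$ onto $\{1,\ldots,p\}\setminus A^*$. Since $A$ lies to the left of $A^*$, we have $\varphi(i)\le i$. Moreover,
\[
i-\varphi(i)=|A\cap[1,i)|-|A^*\cap[1,\varphi(i))|\ge|A\cap[1,e(i))|.
\]
The inequality is clear if the subtracted term vanishes. Otherwise $i>p/2$, and the difference equals $|A^*\cap(\varphi(i),p]|$. This is at least $|A^*\cap(i,p]|=|A\cap[1,p+1-i)|$.

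By Chernoff's bound, with probability at least $0.9$ we have $|A\cap[1,e(i))|\ge\eta e(i)/4$ for all $i$ with $e(i)>J$. On this event,
\begin{equation}\label{left}
\varphi(i)\le\min I\qquad\text{for every block $I$ and every } i\in I\setminus A.
\end{equation}

Take any pair of words $w'\in\CC$ and $u'\dom u$. Let $0=j'_0<j'_1<\cdots<j'_p$ be the positions defined by $u'$. The inequalities $Q_{1k}(u')\le Q_{1k}(u)$ show that $u'\in\CW_p$. Map this pair to
\[
\big((w'_i)_{i\notin A},\ (j'_i)_{i\notin A^*}\big).
\]
The pair can be recovered from its image, the letters $w'_i$ with $i\in A$, and the gaps $j'_i-j'_{i-1}$ with $i\in A^*$. The sum of $1+\log k$ over these $2|A|$ numbers $k$ has mean at most $4\eta L$. It is therefore at most $40\eta L$ with probability at least $0.9$.

So some $A$ satisfies \eqref{left} and gives this bound for at least half of the $|\CC|B(u)$ pairs. Fix such an $A$. Then $|A|\le20\eta L$, and by \eqref{fibre} there are at least $\frac12|\CC|B(u)e^{-80\eta L}$ distinct images.

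\medskip
\emph{Step 2: from levels to letters.} Put $\Psi(z)=e^{-1}(ez)^{e^{-\eta}}$ for $z>0$. This function is increasing. For $y,k\in\N$ it satisfies
\[
\lambda(y)=\lambda(k)\ \Longrightarrow\ \Psi(y)<k,\qquad\qquad
\Psi'(z)\ge e^{-\eta}(ey)^{-\eta}\quad(0<z\le y).
\]
Fix the second component $(j'_i)_{i\notin A^*}$ of an image, and let $\CY$ be the set of first components that occur with it. Apply $\Psi$ to each coordinate of the unit cubes attached to $\CY$. The resulting set has volume at least $e^{-\eta(2p+L)}|\CY|\ge e^{-3\eta L}|\CY|$. It therefore meets the cubes of at least that many words $\bar z=(\bar z_i)_{i\notin A}$.

Each such word satisfies $\bar z_i\le\lceil\Psi(w'_i)\rceil$ for some $w'\in\CC$ and all $i\notin A$. Since $w'$ and $w$ have the same profile, there is a permutation $\sigma$ that preserves the blocks and has $\lambda(w'_i)=\lambda(w_{\sigma(i)})$. Using \eqref{positions} and \eqref{left}, we get
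\[
\bar z_i\le w_{\sigma(i)},\qquad j'_{\varphi(i)}\le j_{\varphi(i)}\le j_{\sigma(i)},\qquad i\notin A.
\]
By Lemma \ref{criteria}(2), the index with entries $\pm\bar z_i$ at the positions $j'_{\varphi(i)}$ is $\preceq_2l$. Different positions, words $\bar z$ and signs give different indices. There are $2^{p-|A|}$ choices of signs. Summing over the second components proves \eqref{claim}.

\medskip
\emph{Step 3: counting.} Fix $p$ and $\CC$. By \eqref{claim}, the word $u$ must satisfy $B(u)\le Ne^{K\eta L}/(2^p|\CC|)$. There are $2^p|\CC|$ choices for the signs and for $w$. Lemma \ref{words} therefore bounds the number of corresponding indices in $\CU_2(N)$ by $Ne^{K\eta L}E_L$. Finally, sum over $p\le L$ and over the profiles, using \eqref{profiles} and $\eta L=L^{2/3}\log L$. This proves Theorem \ref{T3}(2) for $q=2$. \qed

\subsection{Type II error of one Fisher test}

\begin{lemma}\label{power}
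Under the design assumption of Theorem \ref{T2}(1), there is $K=K(\alpha,\kappa)\ge2$ with the following property. Let $S$ be a sign-symmetric set with $1\le|S|=M<\infty$. Let $\alpha'\in(0,1)$ and $z=1+\log(1/\alpha')$. Suppose that
\[
\|f-f_S\|\le\frac{\|f\|}{3\kappa},\qquad n\ge K(M+z),\qquad n\|f\|^2\ge K\tau^2(\sqrt{Mz}+z).
\]
Then $T_S$ exceeds its upper null quantile of level $\alpha'$ with $P_{n,f}$-probability at least $1-\alpha$.
\end{lemma}

\begin{proof}
By scale invariance we may take $\tau=1$. The constants $K_2,K_3,\ldots$ below depend only on $\alpha$ and $\kappa$, and $K$ is chosen last. Let $\mu$ be the design law and put $g=f_S$. Then $\|g\|^2\ge8\|f\|^2/9$ and $\|f-g\|_{L_2(\mu)}\le\|g\|_{L_2(\mu)}/2$. Also $\|g\|_\infty^2\le M\|f\|^2$ by \eqref{flat}. Hence
\[
\int gf\,d\mu\ge\frac{\|f\|^2}{3\kappa},\qquad \int g^2f^2\,d\mu\le\kappa M\|f\|^4.
\]
Let $\mathbf f$ and $\mathbf g$ be the vectors of values at the design points. Apply Chebyshev's inequality to $\mathbf g\cdot\mathbf f$, and Markov's inequality to $|\mathbf f|^2$ and $|\mathbf g|^2$. With probability at least $1-\alpha/2$,
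\[
|\Pi_S\mathbf f|^2\ge\frac{(\mathbf g\cdot\mathbf f)^2}{|\mathbf g|^2}\ge\frac{2n\|f\|^2}{K_2},\qquad |\mathbf f|^2\le K_2n\|f\|^2.
\]
Condition on such a design. A noncentral chi-square variable with $k$ degrees of freedom and noncentrality $b$ has mean $k+b$ and variance $2k+4b$. Since $1\le\nu\le M\le n/2$, Chebyshev's inequality gives, with conditional probability at least $1-\alpha/2$,
\begin{equation}\label{Flower}
\nu T_S\ge\frac{\nu+n\|f\|^2/K_2-K_3\sqrt M}{1+K_3\|f\|^2+K_3n^{-1/2}}.
\end{equation}

By \cite[Lemma 1]{LM}, a central chi-square variable with $k$ degrees of freedom exceeds $k+2\sqrt{kz}+2z$ with probability at most $e^{-z}$. It falls below $k-2\sqrt{kz}$ with probability at most $e^{-z}$. Since $2e^{-z}\le\alpha'$ and $n\ge Kz$, the null quantile of $\nu T_S$ is at most
\[
\frac{\nu+2\sqrt{\nu z}+2z}{1-2\sqrt{z/(n-\nu)}}\le\Theta:=\nu+K_4(\sqrt{Mz}+z).
\]
We have $\Theta\le K_5(M+z)\le K_5n/K$, and $\Theta/\sqrt n\le K_5\sqrt{M+z}$. The right side of \eqref{Flower} therefore exceeds $\Theta$ as soon as
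\[
n\|f\|^2\Big(\frac1{K_2}-\frac{K_3K_5}{K}\Big)>K_6(\sqrt{Mz}+z).
\]
This holds when $K$ is large enough.
\end{proof}

\subsection{Proof of Theorem \ref{T2} and upper bounds for Theorem \ref{T1}}

\emph{Theorem \ref{T2}(1).} Choose $m$ with $N\le2^m<2N$ and let $S=\CU_q(2^m)$. By \eqref{contain}, $\|f-f_S\|\le1/C$ for every $f\in\CF$. The level assigned to $S$ gives $z\le K(\alpha)\log(m+2)$. If $K_0$ is large enough, Theorem \ref{T3}(2) yields $Mz^2\le K(\alpha)N\Lambda_q(N)$ for $M=|S|$. Since $M+z\le2Mz$ and $\sqrt{Mz}+z\le2z\sqrt M$, Lemma \ref{power} applies to every $f\in\CF$ with $\|f\|\ge r$. In particular $M\le n/2$, so $S$ is one of the sets examined by $\psi_{n,\alpha}$.

\medskip
\emph{Theorem \ref{T2}(2).} Let $N=N(1/r)$. If $N=0$, the alternative at radius $3r$ is empty. Otherwise apply Lemma \ref{mixture}, with sample size $n_0$, to a nonrandom finite nonempty sign-symmetric set $S\subset\CN(1/r)$. For a small absolute constant $c_*$, the inequalities $n_0r^4\le c_*$ and $n_0^2r^4\le c_*|S|$ would imply $\gamma_{n_0}(\CF,r)>1/2$. Hence $N$ is finite, and
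\[
N<n_0^2r^4/c_*\le n_0.
\]
For $n\ge Kn_0\Lambda_q(n_0)$ it follows that $n\ge KN\Lambda_q(N)$ and $nr^2\ge K\sqrt{c_*N}\,\Lambda_q(N)$. If $K$ is large enough, part (1) with $C=1/r$ and $\kappa=1$ completes the proof.

\medskip
\emph{Theorem \ref{T1}(2).} Take $C=n^{2s/(4s+1)}$. Every ellipsoid in the union has $N=N(C)\le R^{1/s}n^{2/(4s+1)}$. If $N=0$, it contains no function of norm at least $r_n$. Otherwise $N\Lambda_q(N)=o(n)$ uniformly, because $s>1/4$. The radius in Theorem \ref{T2}(1) is then
\[
O\big(n^{-2s/(4s+1)}\Lambda_q(n)^{1/4}\big)=o(r_n),
\]
uniformly over these ellipsoids. This proves the bound on $\beta_n$. Since $\alpha$ is arbitrary, $\gamma_n(\CF_q(s,R),r_n)\to0$. \qed

\begin{thebibliography}{99}

\bibitem{APV} Abdalla, P., Paouris, G. and Vershynin, R. (2026). On the geometry of Gaussian mean shift detection. arXiv:2611.14264.

\bibitem{ABW} Adcock, B., Brugiapaglia, S. and Webster, C. G. (2022). \emph{Sparse Polynomial Approximation of High-Dimensional Functions}. SIAM, Philadelphia.

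\bibitem{AM} Arasu, A. and Manku, G. S. (2004). Approximate counts and quantiles over sliding windows. \emph{Proc. 23rd ACM Symposium on Principles of Database Systems}, 286--296.

\bibitem{B} Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. \emph{Bernoulli} {\bf 8}, 577--606.

\bibitem{BHL} Baraud, Y., Huet, S. and Laurent, B. (2003). Adaptive tests of linear hypotheses by model selection. \emph{Ann. Statist.} {\bf 31}, 225--251.

\bibitem{BB} Bj\"orner, A. and Brenti, F. (2005). \emph{Combinatorics of Coxeter Groups}. Springer, New York.

\bibitem{CMN} Cohen, A., Migliorati, G. and Nobile, F. (2017). Discrete least-squares approximations over optimized downward closed polynomial spaces in arbitrary dimension. \emph{Constr. Approx.} {\bf 45}, 497--519.

\bibitem{CD} Comminges, L. and Dalalyan, A. S. (2013). Minimax testing of a composite null hypothesis defined via a quadratic functional in the model of regression. \emph{Electron. J. Stat.} {\bf 7}, 146--190.

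\bibitem{GI} Gayraud, G. and Ingster, Yu. I. (2012). Detection of sparse additive functions. \emph{Electron. J. Stat.} {\bf 6}, 1409--1448.

\bibitem{HPS} Hollander, M., Proschan, F. and Sethuraman, J. (1977). Functions decreasing in transposition and their applications in ranking problems. \emph{Ann. Statist.} {\bf 5}, 722--733.

\bibitem{ISa} Ingster, Yu. I. and Sapatinas, T. (2009). Minimax goodness-of-fit testing in multivariate nonparametric regression. arXiv:0910.0936.

\bibitem{ISt} Ingster, Yu. I. and Stepanova, N. (2011). Estimation and detection of functions from anisotropic Sobolev classes. \emph{Electron. J. Stat.} {\bf 5}, 484--506.

\bibitem{IS03} Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Lecture Notes in Statistics 169, Springer, New York.

\bibitem{IS07} Ingster, Yu. I. and Suslina, I. A. (2007). Estimation and detection of high-variable functions from Sloan--Wo\'zniakowski space. \emph{Math. Methods Statist.} {\bf 16}, 318--353.

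\bibitem{JN} Ji, P. and Nussbaum, M. (2012). Sharp adaptive nonparametric testing for Sobolev ellipsoids. arXiv:1210.8162.

\bibitem{LM} Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} {\bf 28}, 1302--1338.

\bibitem{SW} Sloan, I. H. and Wo\'zniakowski, H. (1998). When are quasi-Monte Carlo algorithms efficient for high dimensional integrals? \emph{J. Complexity} {\bf 14}, 1--33.

\bibitem{Sp} Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. \emph{Ann. Statist.} {\bf 24}, 2477--2498.

\end{thebibliography}

\end{document}
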